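# Evolution to a Maximum Clique from Almost Every Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bomze showed that the asymptotically stable points of the replicator dynamics for a regularized adjacency matrix correspond to the maximal cliques of a graph. We strengthen this correspondence from maximal to maximum cliques, and from local to almost global attraction. For a graph with $n$ vertices we construct, in polynomial time, a non-symmetric payoff matrix of order $n(4n+2)$ whose evolutionarily stable strategies correspond one-to-one to the maximum cliques. Under the continuous-time replicator dynamics these are the only stable points, and almost every trajectory converges to one of them. No bound on the convergence time is claimed. We also prove that no polynomial-time construction with symmetric matrices has these properties, unless NP = coNP.

**Key words:** maximum clique; replicator dynamics; evolutionarily stable strategy; standard quadratic program; heteroclinic cycle

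## 1. Introduction

Let $\mathcal G$ be a simple undirected graph with vertex set $\mathcal V=\{1,\dots,n\}$ and adjacency matrix $A_{\mathcal G}$. A clique is *maximal* if it lies in no other clique, and *maximum* if it has the largest possible size $\omega$. We write $e$ for a vector of ones, $e_i$ for the standard basis vectors, and $'$ for transposition. The standard simplex is $S^n=\{x\in\mathbb R^n:x\ge0,\ e'x=1\}$, and $b_\sigma$ is the barycentre of its face with support $\sigma$. "Almost every" refers to Lebesgue measure.

Building on Motzkin and Straus [14], Bomze [4] considered the matrix $\widehat A=A_{\mathcal G}+\frac12I$ and the problem

$$x'\widehat Ax\to\max!\quad\text{subject to }x\in S^n. \tag{1.1}$$

He related it to the *replicator dynamics*, which for an $N\times N$ matrix $M$ reads

$$\dot z_i=z_i\,[(Mz)_i-z'Mz],\qquad z\in S^N. \tag{1.2}$$

By his main result [4, Theorem 9], the local solutions of (1.1), the strict local solutions, and the asymptotically stable points for $M=\widehat A$ all coincide. They are the points $b_\sigma$ with $\sigma$ a maximal clique, and the optimal value is $1-1/(2\omega)$. So every maximal clique, however small, captures an open set of trajectories, and a separate escape procedure is needed in [4].

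The correspondence with maximal cliques was extended to other multiples of $I$ in [5], and to a class of convex regularizers by Hungerford and Rinaldi [12]. Butenko, Makovenko and Pardalos [6] reduce the set of local solutions by raising the degree of the objective. At degree $\omega$ all their local solutions are global, but that objective has one term for each maximum clique. Outside the replicator framework, Ercsey-Ravasz and Toroczkai [7] proposed a flow for satisfiability with unbounded auxiliary variables. Its success on satisfiable formulas from almost all initial points is supported there by analytical arguments and simulations. Andrade, Frongillo and Piliouras [2, 3] showed that (1.2) can emulate other flows, and Turing machines, from suitably chosen initial points.

Here we remove the inefficient attractors altogether. Theorem 4 specifies a matrix $M_{\mathcal G}$ of order $n(4n+2)$, computable in polynomial time without knowledge of $\omega$, with two properties:

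- its evolutionarily stable strategies, and likewise the stable points of (1.2), correspond one-to-one to the *maximum* cliques;
- almost every trajectory of (1.2) converges to one of these points.

The second property does not follow from the first, since unstable points and non-stationary limit sets may attract sets of positive measure. The matrix $M_{\mathcal G}$ is not symmetric, so (1.2) is no longer the ascent method of a quadratic program. Theorem 3 shows that this cannot be avoided unless NP = coNP. All results concern continuous time.

Several ingredients are borrowed. Motzkin–Straus matrices shifted by a threshold, so that optimality or stability of a point encodes the absence of a large clique, appear in Etessami and Lochbihler [8], Nisan [15], and Ahmadi and Zhang [1]. We also use the cyclic competition model of May and Leonard [13], and Hofbauer's transformation [10] of (1.2) into Lotka–Volterra equations.

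Section 2 treats general symmetric matrices. Section 3, which is independent of it, contains the construction and the main theorem. Section 4 discusses the scope of the results. An estimate for the May–Leonard system is deferred to the Appendix.

## 2. Limits of the Evolutionary Approach to Quadratic Programming

In this section $M$ is a symmetric rational $N\times N$ matrix. We show that some maximizer of $z'Mz$ on $S^N$ has a short proof that it holds an open set of trajectories nearby.

Let $z\in S^N$ be rational with support $\sigma$, and put

$$J=\{j\notin\sigma:(Mz)_j=z'Mz\},\qquad \mathcal T=\{d:e'd=0,\ d_i=0\text{ for }i\notin\sigma\}.$$

We define recursively what it means for $z$ to be *certified* for $M$:

**(C1)** $(Mz)_i\le z'Mz$ for all $i$, and hence equality holds on $\sigma$.

**(C2)** $d'Md\le0$ for all $d\in\mathcal T$.

**(C3)** For each $j\in J$ there is a rational vector $\alpha_j$, vanishing outside $\sigma$ and with $e'\alpha_j=1$, such that $h_j=e_j-\alpha_j$ satisfies $(Mh_j)_i=0$ for all $i\in\sigma$.

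**(C4)** If $J\ne\emptyset$, then some point $p$ of the simplex over $J$ is certified for $M^+=[h_j'Mh_l]_{j,l\in J}$ and satisfies $p'M^+p<0$.

A *certificate* lists the vectors and matrices occurring at all depths of this recursion. The depth is at most $N$, and a certificate can be checked by Gaussian elimination in time polynomial in its length.

**LEMMA 1.** *Some global maximizer of $z'Mz$ on $S^N$ has a certificate whose length is polynomial in the encoding length of $M$.*

*Proof.* Choose a global maximizer $z$ whose support $\sigma$ is as large as possible. Consider the rational polytope of all $x\in S^N$ which vanish outside $\sigma$ and for which $(Mx)_i$ is constant on $\sigma$. It contains $z$, and on it $x'Mx=z'Mx=z'Mz$. So we may take $z$ rational and of polynomial length. Conditions (C1) and (C2) are necessary for optimality.

Let $\mathcal K=\{d\in\mathcal T:d'Md=0\}$, the kernel of the semidefinite form in (C2). For $d\in\mathcal K$ and small $t$, both points $z\pm td$ are global maximizers. Applying (C1) to them gives $(Md)_j=0$ for $j\in\sigma\cup J$. Hence for $j\in J$ the functional $d\mapsto d'M(e_j-z)$ vanishes on $\mathcal K$. There is therefore a rational $d_j\in\mathcal T$ such that $h_j=e_j-z-d_j$ satisfies $d'Mh_j=0$ for all $d\in\mathcal T$. As also $z'Mh_j=0$, we obtain (C3).

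For any $p$ in the simplex over $J$, the direction $h=\sum_jp_jh_j$ is feasible at $z$ and satisfies $h'Mz=0$. Thus $p'M^+p=h'Mh\le0$, and equality would produce a maximizer with larger support. Now (C4) follows by induction on $N$.

It remains to bound the entries of the successive matrices. Fix a depth, and let $\Sigma$ be the union of the supports at the earlier depths. By induction on the depth, each current index $l$ has a vector $H_l\in\mathbb R^N$ with

$$(H_l)_l=1,\qquad (H_l)_i=0\ \ (i\notin\Sigma\cup\{l\}),\qquad (MH_l)_i=0\ \ (i\in\Sigma),$$

such that the current matrix has entries $(MH_l)_j$. Indeed, in the induction step $H_l$ is replaced by $H_l-\sum_i(\alpha_l)_iH_i$. Since $(MH_l)_j=H_j'MH_l=(MH_j)_l$, these entries do not depend on which solution $H_l$ is used. By Cramer's rule they have polynomial length, uniformly in the depth. So the points and the vectors $\alpha_j$ can be chosen of polynomial length as well. □

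For the sake of the induction, the next lemma allows for a perturbation.

**LEMMA 2.** *Let $z$ be certified for $M$, and let $\rho>0$. Then there are $\varepsilon>0$ and a non-empty open subset $\mathcal U$ of the relative interior of $S^N$ with the following property. If $x(0)\in\mathcal U$ and*

$$\dot x_i=x_i\,[(Mx+\zeta)_i-x'(Mx+\zeta)]\quad\text{on }[0,T],$$

*where $\zeta(t)$ is continuous and $\int_0^T\|\zeta\|\,dt\le\varepsilon$, then $\|x(t)-z\|<\rho$ on $[0,T]$.*

*Proof.* We use induction on $N$, and we may decrease $\rho$. If $J=\emptyset$, all references to $y$, $p$ and $q$ below are to be omitted.

Put $y=(x_j)_{j\in J}$, and let $w$ be the sum of the coordinates outside $\sigma\cup J$. Define $\mathcal K$ as above, and let $D$ be the distance of $x$ from $z+\mathcal K$. For $d\in\mathcal K$, conditions (C1) and (C2) give $(Md)_i=0$ on $\sigma$, and then (C3) gives the same on $J$.

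Let $\ell(x)$ have entries $\log x_i$ on $\sigma$ and $0$ elsewhere, and let $\Pi$ be the orthogonal projection onto $\mathcal K$. Then

$$\tfrac d{dt}\,\Pi\ell(x)=O(w+\|\zeta\|).$$

The map $d\mapsto\Pi\ell(z+d)$ on $\mathcal K$ has a positive definite derivative at $0$. So for $x$ near $z$ there is a point $\pi(x)\in z+\mathcal K$, depending smoothly on $\Pi\ell(x)$, such that $\pi(x)=x$ whenever $x\in z+\mathcal K$. Define

$$\hat y_j=y_j\exp\big(\alpha_j'[\ell(\pi(x))-\ell(x)]\big)=y_j(1+O(D)),\qquad q=\hat y/e'\hat y .$$

By (C3) and $\|y\|\le D$,

$$\tfrac d{dt}\log\hat y_j=h_j'Mx+O(w+\|\zeta\|)=(M^+\hat y)_j+O(D^2+w+\|\zeta\|). \tag{2.1}$$

Thus, in the time $\int e'\hat y\,dt$, the point $q$ follows the perturbed dynamics for $M^+$. The integral of its perturbation is $O(\int(D^2+w+\|\zeta\|)\,dt)$.

Choose $\rho^+>0$ such that the form of $M^+$ is negative on the closed ball of radius $2\rho^+$ around $p$. The induction hypothesis for $M^+,p,\rho^+$ supplies $\varepsilon^+$ and $\mathcal U^+$. Take $\rho$ so small that, for $\|x-z\|\le\rho$, the point $y/e'y$ lies within $\rho^+$ of $q$, and $(Mx)_i-x'Mx\le-c$ for all $i\notin\sigma\cup J$. Here and below $c$ denotes positive constants.

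Consider the time interval on which $\|x-z\|\le\rho$ and $\|q-p\|\le\rho^+$ continue to hold. There $w(t)\le w(0)\exp(2\varepsilon-ct)$. Writing $x-z=d+\sum_jy_jh_j+O(w)$ with $d\in\mathcal T$, we get

$$(x-z)'M(x-z)=d'Md+y'M^+y+O(w)\le-cD^2+O(w).$$

The relative entropy $V=\sum_{i\in\sigma}z_i\log(z_i/x_i)$ therefore satisfies, by (C1),

$$\dot V=(x-z)'M(x-z)+(x-z)'Mz+O(\|\zeta\|)\le-cD^2+O(w+\|\zeta\|). \tag{2.2}$$

Let $\mathcal U$ consist of the interior points with $V<\varepsilon$ and $q\in\mathcal U^+$. This set is open. It is non-empty because $x$ can approach $z$ with any prescribed positive direction $y/e'y$.

By (2.2), the quantities $V$, $\int D^2dt$ and $\int w\,dt$ are uniformly small on our interval if $\varepsilon$ is small. Smallness of $V$ gives $\|x-z\|<\rho$. Smallness of the integrals, together with (2.1) and the induction hypothesis, gives $\|q-p\|<\rho^+$. Both inequalities are strict, so the interval is all of $[0,T]$. □

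**THEOREM 3.** *Suppose that a polynomial-time algorithm assigns to every graph $\mathcal G$ a symmetric rational matrix, and that there are closed subsets $Z_{\mathcal G}$ of the corresponding simplices such that*

*(a) almost every trajectory of (1.2) converges to a point of $Z_{\mathcal G}$;*

*(b) a second polynomial-time algorithm computes $\omega$ from $\mathcal G$ and any rational point of $Z_{\mathcal G}$.*

*Then* NP = coNP.

*Proof.* By (a) and Lemma 2 with $\zeta=0$, a certified point is arbitrarily close to $Z_{\mathcal G}$, and so belongs to it. A nondeterministic algorithm can guess a certificate as in Lemma 1, check it, and obtain $\omega$ by (b). Hence the coNP-complete statement "$\omega<k$" is in NP. □

## 3. A Game which Selects the Maximum Cliques

Put $Q=2(ee'-\widehat A)$. This matrix has entries $1$ on the diagonal, $0$ for edges and $2$ for non-edges. The optimal value of (1.1) tells us that

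$$x'Qx\ge(e'x)^2/\omega\quad\text{for all }x\ge0. \tag{3.1}$$

We use the constants

$$a=500n^7,\qquad\delta=\frac1{9n^2},\qquad\eta=\frac1{8a},\qquad R=a^4,\qquad\lambda_i=2^{q_i},$$

where $q_1<\dots<q_n$ are the $n$ smallest primes $q$ with $2^q\ge a^7$. Further, let $C=4R\lambda_n$ and $W=(4n^2C)^2$.

For $k=1,\dots,n$ put $B_k=ee'-(k-\delta)Q$. Its entries lie in $[-2n,1]$. We enlarge $B_k$ to a matrix $A_k$ of order $4n+1$, acting on vectors $y=(x,v)$. Here $x\in\mathbb R^n$, and $v$ consists of $v_0$ and one triple $(v_{i1},v_{i2},v_{i3})$ for each vertex $i$, the second index being read modulo 3. The coordinates of $A_ky$ are

$$\begin{aligned}
&(B_kx)_i-v_0+(1+\eta)v_{i1}-2R\,e'v&&\text{for }x_i,\\
&R\,[v_0-v_{ij}-(1+\lambda_i)v_{i,j+1}]-2R\,e'v&&\text{for }v_{ij},\\
&-2R\,e'v&&\text{for }v_0 .
\end{aligned}\tag{3.2}$$

On the face $v=0$ this gives the dynamics of [4], up to the time scale. The triples will cycle ever more slowly and favour each set of vertices in turn.

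All entries of $A_k$ have modulus at most $C/2$. For $y\in S^{4n+1}$ we have $y'A_ky\le x'B_kx-R\,e'v$, so (3.1) gives

$$y'A_ky\le-\frac{(e'x)^2+2(1-e'x)}{2n}\le-\frac1{2n}\qquad\text{if }k>\omega. \tag{3.3}$$

Finally we link the $n$ blocks. Let $N=n(4n+2)$, and write $z=(y^1,r_1,\dots,y^n,r_n)$ with $y^k\in\mathbb R^{4n+1}$ and $r_k\in\mathbb R$. Define the linear functions

$$\mu_k=W^{2k-1}e'y^k,\qquad\nu_k=W^{2k}r_k,\qquad\varphi_k=C(\mu_k-\nu_k).$$

The matrix $M_{\mathcal G}$ is specified by the coordinates of $M_{\mathcal G}z$:

$$W^{2k-1}A_ky^k+\Big(\sum_{l<k}\varphi_l\Big)e\quad\text{for }y^k,\qquad\qquad\sum_{l\le k}\varphi_l\quad\text{for }r_k. \tag{3.4}$$

Since $q_n=O(n\log(n+1))$, this rational matrix can be computed in polynomial time.

To a clique $\sigma$ of size $k$ we assign the point $z_\sigma\in S^N$ given by

$$y^k=(1-r_k)(b_\sigma,0),\qquad\frac{r_k}{1-r_k}=\frac1W\Big(1-\frac\delta{kC}\Big),$$

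all other coordinates being zero. Thus $\sigma$ can be read off from the support of $z_\sigma$.

Recall that $z$ is an *evolutionarily stable strategy* for $M$ if every $\tilde z\ne z$ in $S^N$ satisfies $\tilde z'Mz\le z'Mz$, and in case of equality also $(\tilde z-z)'M(\tilde z-z)<0$.

**THEOREM 4.** *Let $\mathcal G$ be any graph and $M=M_{\mathcal G}$. Then almost every trajectory of (1.2) converges to a point $z_\sigma$ where $\sigma$ is a maximum clique. Moreover, the following assertions on $z\in S^N$ are equivalent:*

*(a) $z=z_\sigma$ for a maximum clique $\sigma$;*

*(b) $z$ is an evolutionarily stable strategy;*

*(c) $z$ is an asymptotically stable stationary point of (1.2);*

*(d) $z$ is a Lyapunov stable stationary point of (1.2);*

*(e) the initial points of the trajectories converging to $z$ form a set of positive measure.*

The next four lemmas analyse the block $k=\omega$. Write $\theta=\omega-\delta$ and $B=B_\omega$. The first lemma says that the threshold $\theta$ separates the maximum cliques from all other stationary points, with a margin.

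**LEMMA 5.** *(a) Every $p\in S^n$ satisfies $\sum_ip_i(Bp)_i^2\ge a^{-2}$.*

*(b) If $p\in S^n$ is stationary for $B$ and $p'Bp\ge0$, then $p=b_\sigma$ for a maximum clique $\sigma$.*

*Proof.* Let $0\le\varepsilon\le1/(60n^4)$, and let $x\ge0$ satisfy $e'x\ge\theta$. Put $h=e-Qx$ and $\sigma=\{i:x_i>\varepsilon\}$, and assume that $|h_i|\le\varepsilon$ on $\sigma$. We claim that $\sigma$ is a maximum clique and that $e'x>\theta$.

All $x_i$ are at most $2$, so $|h_i|\le4n$ and $|x'h|\le4n^2\varepsilon$. The function $\Phi(x)=2e'x-x'Qx$ is at most $\omega$ on the orthant, by (3.1). At our point, $\Phi(x)=e'x+x'h\ge\theta-4n^2\varepsilon$.

Suppose that $i\in\sigma$ has a non-neighbour in $\sigma\setminus\{i\}$. As $(Qx)_i\ge\frac23$, some vertex $l$, equal or non-adjacent to $i$, has $x_l\ge t=1/(3n)$. In either case $l\in\sigma$, and $l$ has a non-neighbour $j\in\sigma\setminus\{l\}$. Since $t^2=\delta$,

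$$\Phi\big(x+t(e_j-e_l)\big)=\Phi(x)+2t(h_j-h_l)+2t^2\ge\omega+\delta-6n^2\varepsilon>\omega,$$

a contradiction. So $\sigma$ is a clique. It follows that $|x_i-1|\le2n\varepsilon$ on $\sigma$, whence $|e'x-\#\sigma|\le2n^2\varepsilon<\delta$. This forces $\#\sigma=\omega$ and $e'x>\theta$, as claimed.

For (a), take $x=\theta p$ and $\varepsilon=1/(60n^4)$. Then $h=Bp$ and $e'x=\theta$, so the assumption on $h$ must fail. Some $i$ therefore has $\theta p_i>\varepsilon$ and $|(Bp)_i|>\varepsilon$, and the sum is at least $\varepsilon^3/n\ge a^{-2}$.

For (b), apply the claim with $\varepsilon=0$ to $x=p/p'Qp$. Its support is a maximum clique, on which $x_i=(Qx)_i=1$. □

Now consider (1.2) for $A_\omega$ in the relative interior of $S^{4n+1}$. Following [10], put $Y=x/v_0$ and $\xi_{ij}=v_{ij}/v_0$, and change time by $ds=v_0\,dt$. With dots denoting derivatives in $s$, we obtain

$$\dot\xi_{ij}=R\,\xi_{ij}\,[1-\xi_{ij}-(1+\lambda_i)\xi_{i,j+1}], \tag{3.5}$$

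$$\dot Y_i=Y_i\,[f_i+(BY)_i],\qquad f_i=-1+(1+\eta)\xi_{i1}. \tag{3.6}$$

The triples do not depend on $Y$. We call a positive solution of (3.5) *admissible* if no triple starts with three equal coordinates. For large $s$ we then have $-1\le f_i\le2\eta$.

**LEMMA 6.** *Let $\xi$ be admissible and $\sigma\subseteq\mathcal V$. There is a sequence of times $T\to\infty$ along which, with $L=a^2T$,*

*(a) $\xi_{i1}=O(\exp(-RT/4))$ uniformly on $[T,L]$, for all $i$;*

*(b) uniformly on $[20L,a^4L]$, we have $\xi_{i1}\to1$ for $i\in\sigma$ and $\xi_{i1}\to0$ for $i\notin\sigma$.*

*Proof.* By Lemma 9 in the Appendix, the stages of triple $i$ which are led by $\xi_{i1}$ begin at times $(c_i+o(1))\,8^{q_il}$, where $l\to\infty$ and $c_i>0$. Put $\beta_i=2a^2$ for $i\in\sigma$ and $\beta_i=2a^6$ otherwise. Choose integers $d_i$ with $\gamma_i=c_i8^{d_i}\in[\beta_i,8\beta_i)$. By the Chinese remainder theorem there are arbitrarily large integers $h$ with $h\equiv-d_i\pmod{q_i}$ for all $i$. Let $T=8^h$.

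Up to errors $o(T)$, triple $i$ then has a stage $[\gamma_iT/\lambda_i,\gamma_iT]$ led by $\xi_{i3}$, followed by a stage $[\gamma_iT,\lambda_i\gamma_iT]$ led by $\xi_{i1}$. Note that $\gamma_i/\lambda_i<16/a<\frac14$.

The first stage contains $[T,L]$, and for $i\notin\sigma$ it contains $[T,a^4L]$. For $i\in\sigma$ the second stage contains $[20L,a^4L]$. In all cases the distance to the ends of the stage is at least $T/2$ when $T$ is large. Now apply (A.1). □

The next lemma is the core of the proof. A solution which stays finite must be moderately large at time $L$, since otherwise the favoured clique makes it explode later. But the unfavourable period $[T,L]$ allows this only for an exponentially thin set of solutions.

**LEMMA 7.** *Let $\xi$ be admissible. For almost every positive $Y(0)$, the solution of (3.6) explodes in finite time.*

*Proof.* Put $m=e'Y$, $F=Y'BY$ and $u_i=\log Y_i$. Then $(BY)_i\le m$ and $-2nm^2\le F\le m^2$.

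*Step 1: bounds for global solutions.* The inequality $2b(f+b)\ge b^2-f^2$ and Lemma 5(a) give

$$\dot F=2\sum_iY_i(BY)_i\,[f_i+(BY)_i]\ge\frac{m^3}{a^2}-\sum_iY_if_i^2. \tag{3.7}$$

Fix $s_0$ such that $-1\le f_i\le2\eta$ for $s\ge s_0$. From then on, $\dot F\ge m^3/a^2-m$. If $F>2a^2$ at such a time, then $\dot F\ge F^{3/2}/(2a^2)$ thereafter, and the solution explodes. So a solution defined for all $s\ge0$ satisfies

$$F\le2a^2\quad\text{for }s\ge s_0. \tag{3.8}$$

Since $m^3/a^2-m\ge m-2a$, it also satisfies $\int_0^sm\le2as+O(1)$. By (3.6) there is therefore an integer $j\ge s_0$ with

$$\int_0^sm\le3as\quad\text{and}\quad\max_i|u_i(s)|\le8nas\qquad\text{for all }s\ge j. \tag{3.9}$$

Let $\Omega_j$ be the Borel set of those $u(0)$ whose solution is global and satisfies (3.9). It suffices to show that each $\Omega_j$ is a null set.

Fix $j$ and a maximum clique $\sigma$, and let $T\to\infty$ as in Lemma 6. All estimates below are uniform on $\Omega_j$.

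*Step 2: for large $T$, all solutions from $\Omega_j$ have $m(L)\ge\exp(-L/2)$.* Assume the contrary. We have $\dot m\le m(2\eta+m)\le3\eta m$ as long as $m\le\eta$. As $57\eta<\frac14$, this gives $m(20L)\le\exp(-L/4)$.

On $[20L,a^4L]$, Lemma 6(b) yields $\eta/2\le f_i\le2\eta$ for $i\in\sigma$, and $-1\le f_i\le-\frac12$ for $i\notin\sigma$. Put $w=\sum_{i\notin\sigma}Y_i$. As long as $w\le\eta^2$, inequality (3.7) and $m^3\ge\frac m4-\frac1{20}$ give

$$a^2\dot F\ge m^3-\frac m{16}-\frac1{64}\ge\frac3{16}\Big(m-\frac12\Big).$$

Using (3.8) and $F(20L)\ge-o(1)$, we conclude that

$$\int_{20L}^s\Big(m-\frac12\Big)\le11a^4. \tag{3.10}$$

Since $\dot w\le w(m-\frac12)$, it follows that $w\le\exp(11a^4-L/4)<\eta^2$. By continuity, both this bound and (3.10) hold throughout $[20L,a^4L]$.

The coordinates of $Bb_\sigma$ equal $\delta/\omega>0$ on $\sigma$, and are at least $-2n$ elsewhere. Hence on the same interval

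$$\tfrac d{ds}\,b_\sigma'u=b_\sigma'f+(Bb_\sigma)'Y\ge\eta/2-2n\eta^2\ge\eta/4 .$$

By (3.9), $b_\sigma'u(20L)\ge-160naL$. So $b_\sigma'u\ge0$, and therefore $m\ge1$, from the time $20L+5120na^2L\le a^4L/4$ up to $a^4L$. At $s=a^4L$ the left side of (3.10) is then at least $a^4L/4$. This is a contradiction for large $L$.

*Step 3: comparison with an autonomous system.* Let $\tilde Y$ solve (3.6) with all $f_i$ replaced by $-1$, and with $\tilde Y(T)=Y(T)$. Put $\Delta=\max_i|\log Y_i-\log\tilde Y_i|$. While $\Delta\le1$ we have $|Y_i-\tilde Y_i|\le2\Delta Y_i$, so Lemma 6(a) gives

$$\Delta(s)\le O\big(L\exp(-RT/4)\big)+4n\int_T^sm\Delta\qquad(T\le s\le L).$$

By Gronwall's inequality and (3.9), $\Delta=O\big(L\exp(12naL-RT/4)\big)$. This tends to zero, because $12na^3<R/4$. Thus $\tilde Y$ exists on $[T,L]$, and $e'\tilde Y(L)\ge\exp(-L/2-1)$ by Step 2.

Let $Z(\tau)$ solve the homogeneous system

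$$dZ_i/d\tau=Z_i(BZ)_i,\qquad Z(0)=Y(T).$$

Then $\tilde Y(s)=\exp(T-s)\,Z\big(1-\exp(T-s)\big)$. Put $\chi=e'Z$ and $\tau_1=1-\exp(T-L)$. By (3.9) and $L=a^2T$,

$$\chi_1:=\chi(\tau_1)\ge\exp(L/2-T-1)>n\exp(8naT)\ge\chi(0).$$

Lemma 5(a) gives

$$\frac{d^2\chi}{d\tau^2}=2\sum_iZ_i(BZ)_i^2\ge\frac{2\chi^3}{a^2}.$$

So $\chi$ is convex, and its derivative at $\tau_1$ is positive. Beyond $\tau_1$ we obtain $(d\chi/d\tau)^2\ge(\chi^4-\chi_1^4)/a^2$. Hence $Z$ explodes at a time $\tau^*$ with

$$\tau_1<\tau^*\le\tau_1+\frac a{\chi_1}\int_1^\infty\frac{dx}{\sqrt{x^4-1}}\le\tau_1+2a\exp(T+1-L/2). \tag{3.11}$$

*Step 4: volume.* Let $\Omega_j(T)$ be the set of values $u(T)$ with $u(0)\in\Omega_j$. Replacing $u(T)$ by $u(T)+ce$ multiplies $\tau^*$ by $\exp(-c)$. By (3.11), every line parallel to $e$ therefore meets $\Omega_j(T)$ in a set of diameter $O(\exp(T-L/2))$. By (3.9), $\Omega_j(T)$ lies in a cube of side $16naT$. Its volume is thus $O(T^{n-1}\exp(T-L/2))$.

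In the coordinates $u$, system (3.6) has divergence $(1-\theta)m\ge-nm$. Liouville's formula and (3.9) now yield

$$\operatorname{vol}\Omega_j\le\exp(3naT)\operatorname{vol}\Omega_j(T)=O\big(T^{n-1}\exp[(3na+1-a^2/2)T]\big).$$

The right side tends to zero. □

**LEMMA 8.** *Almost every trajectory of (1.2) for the matrix $A_\omega$ converges to a point $(b_\sigma,0)$ where $\sigma$ is a maximum clique.*

*Proof.* By Lemma 7 and Fubini's theorem, for almost every initial point $\xi$ is admissible and $Y$ explodes at a finite time $s^*$. The trajectory of (1.2) stays in the relative interior for all $t$, so $\int_0^\infty v_0\,dt\le s^*$. As $\xi$ is bounded, $e'v=O(v_0)$. As $v_0$ is integrable and has a bounded derivative, $v\to0$. Hence $e'x\to1$ and $m=e'x/v_0\to\infty$.

Put $p=x/e'x$ and $g=p'Bp$. From (3.2),

$$\frac{dg}{dt}=2(e'x)\sum_ip_i[(Bp)_i-g]^2+O(v_0),\qquad\frac d{dt}\log m=(e'x)g+O(v_0).$$

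By the first equation, $g$ converges and the sum is integrable. The sum has a bounded derivative, so it tends to zero. By the second equation, $\lim g\ge0$.

Every limit point of $p$ is therefore stationary for $B$ and has a non-negative value. By Lemma 5(b) it is the barycentre of a maximum clique. The limit set is connected, so it is a single point. □

*Proof of Theorem 4.* We begin with convergence. For a trajectory in the relative interior of $S^N$, put $p^k=y^k/e'y^k$ and $g_k=(p^k)'A_kp^k$. By (3.4), $p^k$ follows (1.2) for $A_k$ in the time $\tau_k=\int_0^t\mu_k$. For almost every $z(0)$, the point $p^\omega(0)$ lies outside the exceptional set of Lemma 8, and we assume this.

Again by (3.4),

$$\frac d{dt}\log\frac{\nu_k}{\mu_k}=\mu_k\Big[C-g_k-C\frac{\nu_k}{\mu_k}\Big],\qquad\frac d{dt}\log\frac{\mu_k}{\nu_{k-1}}=\mu_kg_k, \tag{3.12}$$

the latter for $k\ge2$. Since $|g_k|\le C/2$, the first equation keeps $\nu_k/\mu_k$ between two positive constants. The second equation then has two consequences:

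(i) if $k>\omega$, then $\mu_k=O(\mu_{k-1})$, by (3.3);

(ii) if $\mu_k$ is integrable over $[0,\infty)$, then $\mu_{k-1}=O(\mu_k)$, and inductively $\mu_l=O(\mu_k)$ for all $l<k$.

If $\mu_\omega$ were integrable, all $\mu_k$ and $\nu_k$ would be integrable, contradicting $e'z=1$. So $\tau_\omega\to\infty$. By Lemma 8, $p^\omega\to(b_\sigma,0)$ for a maximum clique $\sigma$, and hence $g_\omega\to\delta/\omega$. The first equation in (3.12) gives $\nu_\omega/\mu_\omega\to1-\delta/(\omega C)$.

If $\omega>1$, the second equation gives $\mu_{\omega-1}=O(\mu_\omega\exp(-c\tau_\omega))$ for some $c>0$. So $\mu_{\omega-1}$ is integrable and tends to zero. By (ii), all lower blocks tend to zero as well.

If $\omega<n$, the ratio $\mu_{\omega+1}/\nu_\omega$ decreases. If its limit were positive, $\mu_{\omega+1}$ would not be integrable, and then (3.3) and (3.12) would force the ratio to zero. So $\mu_{\omega+1}\to0$, and by (i) all higher blocks tend to zero. Altogether $z(t)\to z_\sigma$.

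(a) $\Rightarrow$ (b): Number the groups of coordinates so that $y^k$ is group $2k-1$ and $r_k$ is group $2k$. At $z_\sigma$ we have $\varphi_\omega=\mu_\omega\delta/\omega>0$. This payoff is earned by the coordinates $x_i$ of $y^\omega$ with $i\in\sigma$, by $r_\omega$, and by all groups $j>2\omega$. The lower groups and the $v$-coordinates of $y^\omega$ earn zero. For $i\notin\sigma$, maximality of $\sigma$ gives $(Qb_\sigma)_i\ge2/\omega$, so $x_i$ earns less than $\varphi_\omega$. Thus $\tilde z'Mz_\sigma\le z_\sigma'Mz_\sigma$ for all $\tilde z$, and equality holds only if $\tilde z$ is supported on the coordinates listed first.

For such $\tilde z$ put $d=\tilde z-z_\sigma$. Let $d_\sigma$ be its part in group $2\omega-1$, and let $\gamma=e'd_\sigma$. In each group $j>2\omega$ the vector $d$ is non-negative, with total mass $t_j$, say. Put $h=\sum_{j>2\omega}t_j$. Then the $r_\omega$-coordinate of $d$ is $-\gamma-h$.

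Since $e'd=0$, we may subtract $\varphi_\omega(d)$ from all coordinates of $Md$ when computing $d'Md$. On $\sigma\times\sigma$ the matrix $B$ equals $ee'-\theta I$. So the groups $2\omega-1$ and $2\omega$ contribute

$$W^{2\omega-1}\big(\gamma^2-\theta\|d_\sigma\|^2\big)-C\gamma\big[W^{2\omega-1}\gamma+W^{2\omega}(\gamma+h)\big]\le-\theta W^{2\omega-1}\|d_\sigma\|^2+\tfrac14CW^{2\omega}h^2 .$$

Put $\Gamma=\sum_{j>2\omega}W^jt_j^2$, so that $\big(\sum_{j>2\omega}W^{j/2}t_j\big)^2\le2n\Gamma$. By (3.3) and (3.4), the higher groups contribute at most

$$-\frac\Gamma{2n}+C\sum_{2\omega<l<j}W^lt_lt_j\le-\frac\Gamma{2n}+\frac{Cn\Gamma}{\sqrt W}=-\frac\Gamma{4n}.$$

Finally, $\frac14CW^{2\omega}h^2\le Cn\Gamma/(2W)\le\Gamma/(8n)$. Hence

$$d'Md\le-\theta W^{2\omega-1}\|d_\sigma\|^2-\frac\Gamma{8n},$$

which is negative unless $d=0$.

(b) $\Rightarrow$ (c): For every payoff matrix, an evolutionarily stable strategy is asymptotically stable under (1.2); see [11].

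(c) $\Rightarrow$ (d) and (c) $\Rightarrow$ (e) follow from the definitions, and (e) $\Rightarrow$ (a) follows from the convergence already proved.

(d) $\Rightarrow$ (a): Every closed ball around $z$ contains the trajectories of a set of positive measure. It therefore contains a point $z_\sigma$ with $\sigma$ a maximum clique. There are only finitely many such points, so $z$ is one of them. □

## 4. Discussion

In Theorem 4, "almost every trajectory" cannot be replaced by "every trajectory in the relative interior". If there are two maximum cliques, their basins are disjoint non-empty open sets, and the basins cannot then cover the connected interior.

The points $z_\sigma$ form a finite set, and each of them reveals $\omega$. So $M_{\mathcal G}$ satisfies all hypotheses of Theorem 3 except symmetry. Unless NP = coNP, symmetry is thus exactly what prevents evolution from finding a maximum clique almost surely.

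The construction is not proposed as a numerical method. Its entries have polynomial length but are very large, and the proof waits until the triples happen to favour a maximum clique. We have not treated the discrete-time dynamics of [4], where the changes of time scale used above are not available. It also remains open whether a matrix of order $O(n)$ would suffice.

## Appendix: Lemma 9

*Let $\lambda\ge3$ and $R>0$, and let $\xi$ be a positive solution of*

$$\dot\xi_j=R\,\xi_j\,[1-\xi_j-(1+\lambda)\xi_{j+1}],\qquad j\bmod3,$$

*whose initial coordinates are not all equal. Then $\limsup\xi_j\le1$. Moreover, there are increasing times $s_l=(c+o(1))\lambda^l$, with $c>0$, and indices $j_l$ with $j_{l+1}=j_l+1$, such that on the "stage" $[s_l,s_{l+1}]$, "led" by $\xi_{j_l}$,*

$$\|\xi(s)-e_{j_l}\|=O\Big(\exp\big[-\tfrac R2\min\{s-s_l,\ s_{l+1}-s\}\big]\Big). \tag{A.1}$$

The geometric growth of the stages is known [9, 13]. We include a proof to obtain the uniform estimate (A.1).

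*Proof.* By rescaling time we may assume $R=1$. The bound on $\limsup\xi_j$ follows from $\dot\xi_j\le\xi_j(1-\xi_j)$. Put $\Sigma=\xi_1+\xi_2+\xi_3$, $E=\xi_1\xi_2+\xi_2\xi_3+\xi_3\xi_1$ and $P=\xi_1\xi_2\xi_3$. Then

$$\dot\Sigma=\Sigma-\Sigma^2-(\lambda-1)E,\qquad\frac d{ds}\log P=3-(2+\lambda)\Sigma,$$

$$\frac d{ds}\log\frac P{\Sigma^3}=-(\lambda-1)\Sigma\Big(1-\frac{3E}{\Sigma^2}\Big).$$

Since $3E\le\Sigma^2$, we get $\liminf\Sigma\ge3/(\lambda+2)$. The ratio $P/\Sigma^3$ starts below $1/27$ and decreases. So $\xi/\Sigma$ stays away from the barycentre, and $1-3E/\Sigma^2$ stays away from zero. Hence $P\to0$.

Put $\kappa=1/(4+4\lambda)$. Choose $s_0$ so late that from then on $\kappa\le\max_j\xi_j\le2$ and $P<\kappa^3$. Then $\xi_j(s_0)\ge\kappa>\xi_{j+1}(s_0)$ for some $j$. The implied constants below depend only on $\lambda$, so we may increase $s_0$ later.

Suppose inductively that $\xi_1(s_l)\ge\kappa>\xi_2(s_l)$, after a cyclic relabelling. Let $s_{l+1}$ be the next time at which $\xi_2=\kappa$. Until then $\dot\xi_1\ge\xi_1(\frac34-\xi_1)$. So $\xi_1\ge\kappa$ throughout, and $\xi_1\ge\frac12$ after a bounded time. From that time on, $\dot\xi_3\le-\xi_3$. Therefore

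$$\xi_3=O(\exp(s_l-s)),\qquad\tfrac d{ds}\log\xi_2\ge\tfrac12-O(\exp(s_l-s)).$$

It follows that $s_{l+1}$ is finite and that $\xi_2=O(\exp((s-s_{l+1})/2))$. At $s_{l+1}$ we have $\xi_1\ge\kappa$ and $\xi_2=\kappa$, hence $\xi_3<\kappa$. So the induction continues with leader $\xi_2$.

The function $\psi=1/\xi_1-1$ solves $\dot\psi=-\psi+(1+\lambda)\xi_2/\xi_1$. Variation of constants, together with the bounds on $\xi_2$ and $\xi_3$, gives (A.1).

Finally put $D_l=-\log P(s_l)$. For $l\ge1$, both $\xi_1(s_l)$ and $\xi_3(s_l)$ lie in $[\kappa,2]$, so $\log\xi_2(s_l)=-D_l+O(1)$. The integrals of $\xi_2$, $\xi_3$ and $|1-\xi_1|$ over the stage are $O(1)$. Integrating the equations for $\log\xi_2$ and $\log P$ thus yields

$$s_{l+1}-s_l=D_l+O(1),\qquad D_{l+1}-D_l=(\lambda-1)(s_{l+1}-s_l)+O(1).$$

Hence $D_{l+1}=\lambda D_l+O(1)$. For $s_0$ large enough, $D_1$ is so large that $D_l/\lambda^l$ has a positive limit. Then $s_l/\lambda^l$ has a positive limit too. □
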